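# Iteratively reweighted kernel machines learn hierarchies at a bounded speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Davis, Drusvyatskiy and Fazel state that a constant number of rounds of iteratively reweighted kernel machines (IRKM) learns hierarchical polynomials in $d^s$ out of $d$ variables. We show that this is false once the number of variables grows, and we determine how many rounds are needed. Some leap-one quadratics in $r$ variables require order $r$ rounds, and we find the leading constant. For every fixed target and every number of rounds $T$, we also compute the exact sample exponent. It equals $\ell/T$ for the staircase of length $\ell>T$ and $(k-1)/(1-k^{-T})$ for a parity of degree $k\ge2$, and no choice of the safeguard improves either value. Finally, we construct leap-one polynomials of constant degree on which every statistical query algorithm with a given polynomial budget needs order $r$ rounds.

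## 1 Introduction

A hierarchical function is easy to learn because its simple terms point to the coordinates of its complicated terms. Kernel ridge regression (KRR) with a fixed kernel cannot use this structure. Zhu, Davis, Drusvyatskiy and Fazel [1] showed that kernel machines can use it if they are retrained on reweighted data. In their analysis, the leap complexity of the target sets the sample size and the number of retrainings is a constant.

Each retraining requires a fresh batch and a new linear solve, and it must wait for the previous one. We therefore ask how few rounds suffice, and how many samples it costs to save a round.

> A round of retraining advances a bounded distance through the hierarchy. The number of rounds is governed by a depth of the target, which neither its degree nor its leap complexity controls.

### 1.1 Summary of results

Inputs are uniform on $\{\pm1\}^d$, and labels are $y=f(x)+\varepsilon$ with independent noise $\varepsilon\sim N(0,\sigma^2)$. The target
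$$f(x)=\sum_{S\in\mathcal H}b_Sx^S,\qquad x^S:=\prod_{j\in S}x_j,$$
has degree at most $\ell$ and nonzero coefficients $b_S$. Its *leap complexity* [6] is the least $k$ such that, in some ordering, each monomial introduces at most $k$ new coordinates. We write the algorithm of [1] with its weights divided by $d$.

**Algorithm 1: IRKM($\alpha$)** [1]. The inputs are a function $g$, a ridge $\lambda$, a safeguard $\epsilon$ and a mixing parameter $\alpha$. Start from $\pi(1)=(1/d,\dots,1/d)$. For $t=1,\dots,T$, with $\pi=\pi(t)$:

1. Draw $n$ fresh samples $(X,y)$ and set $K(x,x')=g\big(\sum_j\pi_jx_jx_j'\big)$.
2. Compute $\beta=(K(X,X)+\lambda I)^{-1}y$ and $\hat f_t=K(\cdot,X)\beta$.
3. Compute the gradient and derivative norm estimators
$$G_j=\frac1n\sum_{i=1}^n\big(\partial_j\hat f_t(x^{(i)})\big)^2,\qquad D_j=\frac{\pi_j}{n}\,\beta^\top\frac{\partial K(X,X)}{\partial\pi_j}\beta .$$
4. Update
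$$\pi_j(t+1)=(1-\alpha)\frac{\epsilon+G_j}{d\epsilon+\sum_iG_i}+\alpha\frac{\epsilon+D_j}{d\epsilon+\sum_iD_i}.\tag{1}$$

Throughout, $n=\lceil d^a\rceil$ for a constant $a>0$.

#### 1.1.1 Growing sparsity

The main theorem of [1] ("Learning the maximal leap component") concerns targets with $\Theta(d^s)$ influential coordinates. It takes $a=k-1+\delta$ with $\delta\in(0,1)$, any $\alpha\in(0,1)$, and $\epsilon=d^{\zeta-1}$ with $s<\zeta<\delta/(\ell+1)$. It asserts that for some $T=O(1)$,
$$\|\hat f_T-\mathsf L_kf\|^2=o_{\mathbb P}(\|f\|^2+\sigma^2),\tag{2}$$
where $\mathsf L_kf$ is the largest part of $f$ with leap complexity at most $k$.

Our running example is the *chain*
$$f_{r,\ell}=\sum_{i=1}^rx^{S_i},\qquad S_i=\{i-\ell+1,\dots,i\}\cap[r].$$
For instance, $f_{r,2}=x_1+x_1x_2+x_2x_3+\dots+x_{r-1}x_r$. Every chain has leap complexity one.

**Theorem 1 (Informal).** *If $r\to\infty$ and $\ell\zeta<a<\ell-1$, then*
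$$\frac{\|\hat f_T-f_{r,\ell}\|^2}{\|f_{r,\ell}\|^2}=\Big(1-\frac{a-\ell\zeta}{1-\zeta}\cdot\frac Tr\Big)_++o_{\mathbb P}(1).$$

After a constant number of rounds the relative error thus tends to one, contradicting (2). The argument in [1] shows that each new layer of coordinates is found in boundedly many rounds, but bounded degree does not bound the number of layers. Theorem 4 gives a corrected statement with a matching lower bound.

#### 1.1.2 Trading samples for rounds

For a fixed target, constantly many rounds do suffice, but the constant diverges as $\delta\to0$. We find the exact exchange rate.

**Theorem 2 (Informal).** *Every fixed $f$ and $T$ have an explicit critical exponent $a_T(f)$. With $T$ rounds, IRKM can learn $f$ when $a>a_T(f)$, and it fails when $a<a_T(f)$.*

| Target | $a_T$ | $T=1$ | $T=2$ | $T=3$ | $T\to\infty$ |
|---|---|---|---|---|---|
| $x_1+x_1x_2+\dots+x_1\cdots x_\ell$ | $\ell/T$ | $\ell$ | $\ell/2$ | $\ell/3$ | $0$ |
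| $x_1x_2$ | $1/(1-2^{-T})$ | $2$ | $4/3$ | $8/7$ | $1$ |
| $x_1x_2x_3$ | $2/(1-3^{-T})$ | $3$ | $9/4$ | $27/13$ | $2$ |

A smaller safeguard lets the normalization in (1) amplify weak signals, so one might expect it to help. Theorem 7 shows that no safeguard, including zero, improves the table (with $T<\ell$ in the first row).

#### 1.1.3 Beyond kernel machines

Access to very accurate averages does not remove the need for many rounds.

**Theorem 3 (Informal).** *For every $C$ there is a leap-one polynomial of constant degree in $r=d^s$ variables that no algorithm learns in $o(r)$ rounds from $d^C$ statistical queries of tolerance $d^{-C}$.*

### 1.2 Further related works

**Feature learning with kernel machines.** IRKM descends from recursive feature machines [3]. Leap-one variable selection by kernels is studied in [4], and the follow-up [2] analyzes a single metric update for multi-index models. The closest work is [1] itself. The effective degree of a monomial comes from there, as does the rule by which it changes the exponent of a weight. The one-step theorem in [1] treats weights on boundedly many scales and holds in probability. To follow polynomially many rounds, we prove a version for arbitrary weights with superpolynomially small failure probability. In exchange, we lose factors $d^{o(1)}$ and treat fewer kernels.

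**Kernel regression in high dimensions.** The risk of one fit is well understood, including under anisotropy [9, 10, 11]. We borrow three standard devices: removing one eigenfeature [12], removing one sample [10], and comparing empirical and population norms [13].

**Hierarchies and adaptivity.** Merged staircases and leaps come from [5, 6]. Dandi et al. [7] describe the subspace learned by a two-layer network after each of boundedly many gradient steps. Our sets $\mathcal R_t$ below are a Boolean analogue. Joshi, Misiakiewicz and Srebro [8] determine the fully adaptive and the nonadaptive query complexity of fixed juntas. They note that general queries can learn a staircase without adaptivity, so Theorem 3 needs a different target. Revealing a random instance one round at a time is a standard argument in parallel optimization [16, 17].

### 1.3 Outline

Sections 2 and 3 contain notation and preliminaries. Section 4 states the results, and Section 5 explains the main idea. Complete proofs are in the appendix.

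## 2 Notation

The symbol $\|\cdot\|$ is the $L_2$ norm on the hypercube, $\|\cdot\|_2$ is the Euclidean norm, and $\mathbb E_n$ is the sample average. We set $V=\|f\|^2+\sigma^2$, and $b_S=0$ for $S\notin\mathcal H$. We write $\pi^S=\prod_{j\in S}\pi_j$ and $u[S]=\sum_{j\in S}u_j$. The vector $\Phi_S\in\{\pm1\}^n$ lists the values of $x^S$ on the sample.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(d^{-C})$ for every $C$. We write $Y\prec Y'$ if, for every $\xi>0$, the bound $Y\le d^\xi Y'$ holds w.o.p. The symbol $\lesssim$ hides a constant. All such bounds are uniform in weights, coordinates and sets. A *polynomial horizon* means $T\le d^C$ for an arbitrary fixed $C$.

## 3 Preliminaries on weighted kernels

The following assumption is in force throughout.

**Assumption 1 (Kernel).** The function $g(t)=\sum_mc_mt^m$ is entire, with all $c_m\ge0$ and $c_0,\dots,c_\ell>0$. The ridge $\lambda>0$, the degree bound $\ell$ and the mixing parameter $\alpha$ are fixed.

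This covers $e^t$, and $(1+t)^m$ for $m\ge\ell$. These kernels satisfy the hypotheses of [1].

Draw $m$ independent indices from $\pi$. Let $O_m$ be the set of indices drawn an odd number of times, and let $N_{j,m}$ count the draws of $j$. Expanding the powers gives
$$K(x,x')=\sum_S\mu_Sx^Sx'^S,\qquad \mu_S=\sum_mc_m\,\mathbb P(O_m=S).$$
Define $\mu'_S$ in the same way from $g'$. The kernel $L_j=\pi_j\,\partial K/\partial\pi_j$ has coefficients
$$\nu_{j,S}=\pi_j\mu'_{S\triangle\{j\}}=\sum_mc_m\,\mathbb E\big[N_{j,m}\mathbf 1\{O_m=S\}\big].$$
On the hypercube, the predictor satisfies $x_j\partial_j\hat f(x)=L_j(x,X)\beta$. Writing $K$ and $L_j$ also for the sample matrices, we get
$$G_j=\tfrac1n\|L_j\beta\|_2^2,\qquad D_j=\tfrac1n\beta^\top L_j\beta.\tag{3}$$

Let $M\ge1$ be the least integer with $\sum_{m>M}mc_m\le1/n$. Since $g$ is entire, $M=o(\log d)$. The sums of $\mu_S$, of $\mu_S'$ and of $\nu_{j,S}/\pi_j$ over $|S|>M$ are each at most $1/n$.

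The term $m=|S|$, and a union bound over the positions at which the elements of $A$ are drawn, give respectively
$$\mu_S\ge c_{|S|}\pi^S,\qquad \sum_{S\supseteq A}\mu_S\le g^{(|A|)}(1)\,\pi^A.\tag{4}$$
The formula for $\nu_{j,S}$ gives
$$\sum_S\nu_{j,S}=g'(1)\pi_j,\qquad \nu_{j,S}\le M\mu_S+\tfrac1n,\qquad \nu_{j,S}\ge\mu_S\ \text{ if }j\in S.\tag{5}$$
Applying (4) to $g$ and $g'$, we obtain for $|S|\le\ell$
$$\mu_S\asymp\pi^S,\qquad \nu_{j,S}\lesssim\mu_S\ \text{ if }j\in S,\qquad \nu_{j,S}\lesssim\pi_j^2\mu_S\ \text{ if }j\notin S.\tag{6}$$

## 4 Main results

### 4.1 Results for growing targets

We begin with safeguards of the kind used in [1].

**Assumption 2 (Safeguard).** There are constants $0\le s<\zeta$ with $V=O(d^s)$ and $\epsilon=d^{\zeta-1}$.

**Definition 1 (Layers and depth).** For an integer $k\ge1$, set $\mathcal R_0=\emptyset$ and
$$\mathcal R_{t+1}=\mathcal R_t\cup\bigcup\{S\in\mathcal H:\ |S\setminus\mathcal R_t|\le k\},\qquad \mathcal E_k(t)=\sum_{S\not\subseteq\mathcal R_t}b_S^2 .$$
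Let $\mathrm{Depth}_k(f)$ be the first $t$ with $\mathcal R_{t+1}=\mathcal R_t$. The monomials contained in this final set form $\mathsf L_kf$.

**Theorem 4 (Depth determines the number of rounds).** *Suppose Assumption 2 holds. The following hold w.o.p., uniformly over a polynomial horizon.*

*(a) If $a\le k$, then for every $\alpha\in[0,1]$,*
$$\|\hat f_T-f\|^2\ge\mathcal E_k(T)-o(V).$$

*(b) Let $a=k-1+\delta$ with $k\le\ell$ and $\delta\in(0,1)$. Suppose $\alpha\in(0,1)$, $\zeta<\delta/(\ell-k+1)$, and $\min_{\mathcal H}|b_S|$ is bounded away from zero. Then there is a constant $J$ such that*
$$\|\hat f_T-f\|^2\le\mathcal E_k\big(\lfloor(T-1)/J\rfloor\big)+o(V).$$
*Moreover, $\|\hat f_T-\mathsf L_kf\|^2=o(V)$ whenever $T>J\cdot\mathrm{Depth}_k(f)$.*

For the chain with $k<\ell$ we have $\mathcal R_t=[\min(kt,r)]$, so $\mathcal E_k(T)=(r-kT)_+$. Taking $r=\lceil d^s\rceil$ and $\sigma$ fixed, part (a) refutes (2) for every $k<\ell$ and all admissible $s>0$, $\zeta$ and $\alpha$. It applies equally to the normalized target $f_{r,\ell}/\sqrt r$. For fixed targets, part (b) confirms (2).

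On the chain we can find the whole learning curve.

**Theorem 5 (Learning curve of the chain).** *Suppose Assumption 2 holds, $\alpha\in(0,1)$, $\sigma$ is fixed, and $f=f_{r,\ell}$ with $r\to\infty$. Let $a\in(\ell\zeta,\ell-1)$ be nonintegral and set $v=(a-\ell\zeta)/(1-\zeta)$. Then, uniformly over a polynomial horizon,*
$$\|\hat f_T-f\|^2=(r-vT)_++o_{\mathbb P}(r).$$

### 4.2 Results for fixed targets

For $z\in[0,1)$ and $u\in[0,1]^d$, define
$$\Psi_z(u)_j=\min\Big\{1,\ z+\min_{S\in\mathcal H:\,j\in S}(u[S]-a)_+\Big\},$$
where an empty minimum is $+\infty$. Set $u^z(1)=(1,\dots,1)$ and $u^z(t+1)=\Psi_z(u^z(t))$. The map $\Psi_z$ is monotone, so $u^z(t)$ is nonincreasing in $t$. It is also continuous in $(a,z)$ and nonincreasing in $a$.

**Definition 2 (Critical exponent).** For a fixed nonconstant $f$, let $a_T(f)$ be the unique solution $a>0$ of $\max_{S\in\mathcal H}u^0(T)[S]=a$.

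**Theorem 6 (Exact sample exponent).** *Fix a nonconstant $f$, as well as $\sigma$ and $T$, and let $\epsilon=d^{\zeta-1}$. The following hold w.o.p.*

*(a) If $a<a_T(f)$, then $\|\hat f_T-f\|^2\ge\min_{\mathcal H}b_S^2-o(1)$ for every $\zeta>0$ and $\alpha\in[0,1]$.*

*(b) If $a>a_T(f)$ is nonintegral and $\alpha\in(0,1)$, then $\|\hat f_T-f\|^2=o(1)$ for every sufficiently small $\zeta>0$.*

*The staircase has $a_T(f_{\ell,\ell})=\ell/T$. For $k\ge2$, the parity has $a_T(x_1\cdots x_k)=(k-1)/(1-k^{-T})$.*

Thus $a_T(f)$ interpolates between the degree of $f$ at $T=1$ and, by Theorem 4, the exponent $\mathrm{Leap}(f)-1$ of [1] as $T\to\infty$. We now drop Assumption 2.

**Theorem 7 (No safeguard does better).** *Suppose all $c_m$ are positive. Fix a nonconstant $f$, as well as $T$, $\sigma>0$ and $\alpha\in(0,1]$. Let $\epsilon\ge0$ depend arbitrarily on $d$ and on the round. Then $\|\hat f_T-f\|^2\ge\min_{\mathcal H}b_S^2-o_{\mathbb P}(1)$ in each of these cases:*

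*(a) $a\le k$ and $\mathcal E_k(T)>0$ for some $k$;*

*(b) $a<a_T(f)$, and $f$ has a nonconstant monomial of degree at most $a$;*

*(c) $a<a_T(f)$, and $f$ is a parity of degree at least two or a staircase of length $\ell>T$.*

### 4.3 Results for statistical queries

We use statistical queries [14] on pairs of samples [15]. A *query* is a function $\psi(x,y,x',y')$ with $|\psi|\le1+y^2+y'^2$. The oracle returns its mean over two independent samples, up to an adversarial error no larger than the *tolerance*. The queries of a round may depend on the answers from earlier rounds.

Ordinary statistical queries are a special case. So are the means of $G_j$ and $D_j$, after division by a power of $d$, because both estimators are quadratic in the labels. For an injection $\iota:[r]\to[d]$, let $f_\iota(x)=f(x_{\iota(1)},\dots,x_{\iota(r)})$.

**Theorem 8 (Many rounds are necessary).** *Fix $C\ge1$, an odd $\ell>6C+4$, $s\in(0,1/2]$ and $\sigma\ge0$, and let $r=\lfloor d^s\rfloor$. There are a constant $\Delta$ and a leap-one polynomial $f$ of degree $\ell$, a sum of $r$ monomials in $r$ variables, with the following property. Suppose a randomized algorithm makes at most $d^C$ queries of tolerance $d^{-C}$ in $T$ rounds. Then for some $\iota$ and some valid oracle, its output satisfies*
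$$\|\hat f-f_\iota\|^2\ge r-\Delta T-o(r)$$
*with probability $1-o(1)$.*

When $s<\delta/\ell$, Theorem 4(b) shows that IRKM learns this polynomial in $O(r)$ rounds of $d^\delta$ samples each.

## 5 Proof sketch

The results on IRKM rest on one estimate. For $\pi\in[0,1]^d$ define
$$I_j(\pi)=\sum_{S\ni j}b_S^2\min\{1,n\pi^S\}.$$

**Proposition 9 (One round).** *For every probability vector $\pi$,*
$$G_j+D_j\prec I_j(\pi)+\pi_jV.$$
*If $n\min_{\mathcal H}b_S^2\ge d^cV$ for a constant $c>0$, then also $I_j(\pi)\prec G_j+D_j$.*

Under Assumption 2, the safeguard dominates both denominators in (1). The new weight of $j$ is then roughly $1/d+d^{-\zeta}I_j(\pi)$. Writing $\pi_j=d^{-u_j}$ turns this update into $u\mapsto\Psi_\zeta(u)$. A monomial is fitted when $u[S]<a$.

If $n\le d^k$, a monomial with more than $k$ undiscovered coordinates has $n\pi^S\lesssim1/d$, so it cannot move any weight. This limits the advance to one layer per round. On the chain, $\Psi_\zeta$ translates a piecewise linear profile at speed $v$. On a parity, the gains of the $k$ coordinates compound, which produces the factor $k^{-T}$.

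## 6 Conclusion

Under the safeguards of [1], leap complexity determines the batch size of IRKM and depth determines its number of rounds. Our proofs require an entire kernel function and a positive ridge, so they do not cover the Laplace kernel used in the experiments of [1]. They also leave open growing horizons with safeguards smaller than Assumption 2 allows. Theorem 8 does not settle that case, because it concerns adversarial errors rather than sampling errors.

# Appendix

We use three standard facts, in which $q\ge2$.

- **Hypercontractivity** [18]. A polynomial $h$ of degree $m$ on the hypercube satisfies $\|h\|_{L_q}\le(q-1)^{m/2}\|h\|$.
- **Burkholder's inequality** [19], combined with Minkowski's. Martingale differences satisfy $\|\sum_iY_i\|_{L_q}^2\le C_q\sum_i\|Y_i\|_{L_q}^2$.
- **Matrix Bernstein** [20]. Let $\varphi_1,\dots,\varphi_n\in\mathbb R^N$ be i.i.d., with $\|\varphi_i\|_2^2\le B$ and $\Sigma=\mathbb E\varphi_i\varphi_i^\top\preceq I$. Then $\|\frac1n\sum_i\varphi_i\varphi_i^\top-\Sigma\|_{\rm op}\le\frac12$ with probability at least $1-2Ne^{-cn/B}$, for an absolute $c>0$.

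## A One round with arbitrary weights

In this appendix, $\pi$ is a deterministic probability vector. Set
$$R=(K+\lambda I)^{-1},\qquad R_S=(K-\mu_S\Phi_S\Phi_S^\top+\lambda I)^{-1},$$
$$\tau_S=\Phi_S^\top R_S\Phi_S,\qquad Z_S=\Phi_S^\top R_S(y-b_S\Phi_S).$$
The Sherman–Morrison formula gives $R\Phi_S=R_S\Phi_S/(1+\mu_S\tau_S)$, and hence
$$B_S:=\Phi_S^\top\beta=\frac{b_S\tau_S+Z_S}{1+\mu_S\tau_S}.\tag{7}$$

**Lemma 10.** *Uniformly over all $S\subseteq[d]$, we have $\tau_S\le n/\lambda$, and $\|n/\tau_S\|_{L_q}\lesssim q$ for all $q\ge1$. For each fixed $q$, we have $\|Z_S\|_{L_q}\le d^{o(1)}\sqrt{nV}$.*

*Proof.* The first bound follows from $R_S\preceq I/\lambda$. By Cauchy–Schwarz, $n^2\le\tau_S\cdot\Phi_S^\top R_S^{-1}\Phi_S$, so
$$\frac n{\tau_S}\le\lambda+\sum_{S'\ne S}\mu_{S'}\frac{(\Phi_S^\top\Phi_{S'})^2}{n}.$$
Each $\Phi_S^\top\Phi_{S'}$ is a sum of $n$ independent signs, so each fraction on the right has $L_q$ norm at most $2q$. Since $\sum_{S'}\mu_{S'}=g(1)$, the second bound follows.

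Next, $\mathbb EZ_S=0$. Indeed, for $S'\ne S$, flip one coordinate of $S\triangle S'$ in every sample. This preserves $R_S$ and the law of $X$, and it negates $\Phi_S^\top R_S\Phi_{S'}$. The noise term is also centered.

Let $Z_S^{(i)}$ be $Z_S$ computed without sample $i$. Block inversion gives
$$|Z_S-Z_S^{(i)}|\le|e_1e_2|/\lambda,$$
because the Schur complement is at least $\lambda$. Here $e_1$ and $e_2$ are the residuals at sample $i$ of two KRR fits to the other samples. Both fits use the kernel with feature $S$ removed, and their labels come from $\Phi_S$ and from $y-b_S\Phi_S$.

Let $h=\sum_{S'\ne S}\sqrt{\mu_{S'}}\,\omega_{S'}x^{S'}$ be either fit, with label vector $Y$. The KRR formula gives
$$\sum_{i'\ne i}h(x^{(i')})^2+\lambda\|\omega\|_2^2\le\|Y\|_2^2.$$
By Lemma 14, the bound $\|h\|_{L_q}\le d^{o(1)}\|Y\|_2/\sqrt n$ on the hypercube holds w.o.p. The bound $\|h\|_\infty\lesssim\|Y\|_2$ always holds, so the exceptional event is negligible by Hölder's inequality.

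The labels of the first fit are signs. Those of the second have every fixed moment norm $O(\sqrt V)$, by hypercontractivity. Since $x^{(i)}$ is independent of $h$, we get $\|e_1\|_{L_q}\le d^{o(1)}$ and $\|e_2\|_{L_q}\le d^{o(1)}\sqrt V$ for every fixed $q$.

Now reveal the samples one at a time. The $i$th martingale difference of $Z_S$ has $L_q$ norm at most $2\|Z_S-Z_S^{(i)}\|_{L_q}\le d^{o(1)}\sqrt V$. Burkholder's inequality completes the proof. ∎

Note that $1+n\mu_S\le(1+n/\tau_S)(1+\mu_S\tau_S)$. Combining Lemma 10 with the Hölder, Minkowski and Markov inequalities gives, for any deterministic $\kappa_S\ge0$,
$$\sum_S\frac{\kappa_SZ_S^2}{(1+\mu_S\tau_S)^2}\prec\sum_S\frac{\kappa_S\,nV}{(1+n\mu_S)^2},\qquad \sum_S\kappa_SB_S^2\prec\sum_S\kappa_S\frac{n^2b_S^2+nV}{(1+n\mu_S)^2}.\tag{8}$$
No union bound over $S$ is involved.

**Proof of Proposition 9.** We have $D_j=\frac1n\sum_S\nu_{j,S}B_S^2$. The function $x_j\partial_j\hat f=\sum_S\nu_{j,S}B_Sx^S$ has squared norm $H_j:=\sum_S\nu_{j,S}^2B_S^2$. Apply Lemma 14 with $\kappa_S=\nu_{j,S}$, $\omega_S=\sqrt{\nu_{j,S}}B_S$ and $A\asymp\pi_j$. Since $\|\omega\|_2^2=nD_j$, it gives
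$$G_j\prec H_j+\pi_jD_j,\qquad H_j\prec G_j+\pi_jD_j.\tag{9}$$
It therefore suffices to estimate $H_j+D_j$.

By (5), $n\nu_{j,S}\le M(1+n\mu_S)$. So (8) yields
$$H_j+D_j\prec\sum_S\nu_{j,S}\frac{nb_S^2+V}{1+n\mu_S}\lesssim I_j(\pi)+\pi_jV,$$
where the last step uses (5) and (6).

Under the extra hypothesis, Lemma 10 shows that w.o.p. $|Z_S|\le|b_S|\tau_S/2$ for all of the $O(d^\ell)$ sets in $\mathcal H$. By (7), these sets satisfy $n|b_S|/(1+n\mu_S)\prec|B_S|$. Using (5) and (6) again,
$$I_j(\pi)\lesssim\sum_{S\ni j}b_S^2\frac{n\mu_S}{1+n\mu_S}\prec\sum_{S\ni j}\Big(\mu_S^2+\frac{\mu_S}n\Big)B_S^2\le H_j+D_j.\qquad∎$$

**Proposition 11 (The predictor).** *Fix $c>0$. Call $S\in\mathcal H$ weak if $n\pi^S\le d^{-c}$, and strong if $n\pi^S\ge d^c$. The following hold w.o.p.*

*(a) $\|\hat f-f\|^2\ge\sum_{S\text{ weak}}b_S^2-o(V)$.*

*(b) Suppose $a$ is nonintegral and the coordinates with $\pi_j>2/d$ have total weight at most $d^{-c}$. Then $\|\hat f-\sum_S\vartheta_Sb_Sx^S\|^2=o(V)$ for some $\vartheta_S\in[0,1]$. These factors tend uniformly to zero on weak sets and to one on strong sets.*

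*Proof.* The coefficient of $x^S$ in $\hat f$ is $\mu_SB_S$. By (6) and (8),
$$\sum_{S\text{ weak}}\mu_S^2B_S^2\prec\sum_{S\text{ weak}}\big((n\mu_S)^2b_S^2+n\mu_S^2V\big)\lesssim d^{-c}V,$$
which proves (a).

For (b), take $\vartheta_S=\mu_S\tau_S/(1+\mu_S\tau_S)$. The claimed limits follow from Lemma 10. By (7) and (8),
$$\Big\|\hat f-\sum_S\vartheta_Sb_Sx^S\Big\|^2\prec V\sum_S\min\{1/n,\ \mu_S,\ n\mu_S^2\}.$$
Let $p=\lfloor a\rfloor$, and split the sum into three parts.

- Sets containing a coordinate with $\pi_j>2/d$ contribute $O(d^{-c})$, by (4).
- Sets of size at most $p$ contribute $O(d^p/n)$.
- All other sets have $\mu_S\lesssim d^{-p-1}$ by (4), so they contribute $O(nd^{-p-1})$.

All three parts are polynomially small. ∎

## B Proofs of main results

### B.1 A comparison principle

Inequalities between vectors are coordinatewise.

**Lemma 12.** *Suppose Assumption 2 holds and fix $\xi>0$. Let $p(t)\in[0,1]^d$ be deterministic, with $p(1)=\pi(1)$. The following hold w.o.p. over a polynomial horizon.*

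*(a) The coordinates with $\pi_j(t)>2/d$ have total weight at most $d^{-(\zeta-s)/3}$.*

*(b) If $p_j(t+1)\ge\max\{p_j(t),d^{\xi-\zeta}I_j(p(t))\}$ for all $j$ and $t$, then $\pi(t)\le2p(t)$.*

*(c) Suppose $\alpha\in(0,1)$ and the extra hypothesis of Proposition 9 holds. If $p_j(t+1)\le\max\{1/d,d^{-\xi-\zeta}I_j(p(t))\}$ for all $j$ and $t$, then $\pi(t)\ge p(t)/2$.*

*Proof.* Each batch is independent of the current weights. We may therefore apply Proposition 9 conditionally, with loss $d^{\xi'}$ for $\xi'=\frac12\min\{\xi,\zeta-s\}$, and take a union bound over $j$ and $t$.

Write $U_j=G_j+D_j$. Since $\sum_jI_j\le\ell V$, we have $\sum_jU_j\lesssim d^{s+\xi'}$. Both denominators in (1) thus lie in $[d^\zeta,2d^\zeta]$, and
$$\frac1{2d}+\frac{\min\{\alpha,1-\alpha\}}{2}d^{-\zeta}U_j\le\pi_j(t+1)\le\frac1d+d^{-\zeta}U_j.\tag{10}$$
If $\pi_j(t+1)>2/d$, then $\pi_j(t+1)\le2d^{-\zeta}U_j$. Summing gives (a).

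The function $I_j$ is monotone, and doubling its argument multiplies it by at most $2^\ell$. In case (b), induction gives
$$\pi_j(t+1)\le\frac1d+d^{\xi'-\zeta}\big(2^\ell I_j(p(t))+2Vp_j(t)\big)\le(1+o(1))\,p_j(t+1).$$
In case (c), induction gives $U_j\ge2^{-\ell}d^{-\xi'}I_j(p(t))$, and the lower bound in (10) completes the step. ∎

We record two consequences. Suppose $\alpha\in(0,1)$, $a>s$, and the coefficients are bounded away from zero. Then part (c) gives
$$\pi_j(t)\ge\tfrac12d^{-u_j^z(t)}\qquad\text{for each fixed }z\in(\zeta,1).\tag{11}$$
If $\max_j\sum_{S\ni j}b_S^2=O(1)$, then for any $\alpha$, part (b) gives
$$\pi_j(t)\le2d^{-u_j^z(t)}\qquad\text{for each fixed }z\in[0,\min\{\zeta,1\}).\tag{12}$$

### B.2 Proof of Theorem 4

(a) Let $p_j(t)=1$ for $j\in\mathcal R_{t-1}$, and $p_j(t)=1/d$ otherwise. If $S\in\mathcal H$ is not contained in $\mathcal R_t$, it has at least $k+1$ elements outside $\mathcal R_{t-1}$. Hence $np(t)^S\le1/d$.

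It follows that $I_j(p(t))\le V/d$ for $j\notin\mathcal R_t$, while $I_j\le V$ always. So Lemma 12(b) applies with any $\xi<\zeta-s$. Every $S\not\subseteq\mathcal R_T$ in $\mathcal H$ then has $n\pi(T)^S\le2^\ell/d$ and is weak. Proposition 11(a) gives the claim.

(b) Fix $z\in(\zeta,\delta/(\ell-k+1))$. Put $\gamma=\delta-(\ell-k+1)z>0$ and $J=\lceil1/\gamma\rceil$. We show by induction on $i$ that $u_j^z(t)\le z$ for $j\in\mathcal R_i$ and $t\ge Ji+1$.

Take $S\in\mathcal H$ with $m=|S\setminus\mathcal R_i|\in[1,k]$. Let $w(t)$ be the largest entry of $u^z(t)$ on $S\setminus\mathcal R_i$. For $t\ge Ji+1$,
$$z+u^z(t)[S]-a\le(\ell-m+1)z+(m-1)+w(t)-a\le w(t)-\gamma.$$
Thus $w(t+1)\le\max\{z,w(t)-\gamma\}$. After $J$ more rounds we have $w\le z$, which completes the induction.

Every monomial within $\mathcal R_i$ now has $u^z(t)[S]\le\ell z\le a-\gamma$ for $t\ge Ji+1$, so it is strong by (11). By the proof of (a), monomials outside $\mathsf L_kf$ are always weak. Lemma 12(a) and Proposition 11(b) give both claims. ∎

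### B.3 Proof of Theorem 5

For $z$ near $\zeta$, let $v_z=(a-\ell z)/(1-z)\in(0,\ell-1)$. For $F\ge0$ define the profile
$$w_j(F)=z+(1-z)\min\{1,(j-F)_+\}\qquad(j\le r),$$
with $w_j(F)=1$ for $j>r$. The minimum is the length of $(j-1,j]\cap(F,\infty)$. Summing these lengths over $j\in S_i$ gives
$$w(F)[S_i]-a\le(1-z)\big(\min\{\ell,(i-F)_+\}-v_z\big).\tag{13}$$
Equality holds for $i\ge\ell$. If $i<\ell\le F$, both sides are negative.

The right side of (13) is nondecreasing in $i$, and the first monomial containing $j$ is $S_j$. Since $\ell-v_z\ge1$, we conclude that
$$\Psi_z(w(F))\le w(F+v_z),\qquad\text{with equality if }F\ge\ell.$$
As $w(\ell)\le u^z(1)=w(0)$, monotonicity gives
$$w\big(\ell+(T-1)v_z\big)\le u^z(T)\le w\big((T-1)v_z\big).$$

Choose $z_-<\zeta<z_+$ near $\zeta$. By (11) and (13), the monomials with $i\le(T-1)v_{z_+}$ are strong in round $T$. By (12) and the equality in (13), those with $i\ge2\ell+(T-1)v_{z_-}$ are weak. Since $V\asymp r$, Lemma 12(a) and Proposition 11 give
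$$(r-Tv_{z_-})_+-o(r)\le\|\hat f_T-f\|^2\le(r-Tv_{z_+})_++o(r).$$
Divide by $r$ and let $z_\pm\to\zeta$. The functions $x\mapsto(1-v_zx)_+$ converge uniformly on $[0,\infty)$, which proves the theorem. ∎

### B.4 Proof of Theorem 6

If $a<a_T(f)$, some $S\in\mathcal H$ has $u^0(T)[S]>a$. This set is weak by (12) with $z=0$, and Proposition 11(a) gives (a).

If $a>a_T(f)$, continuity provides $z>0$ with $u^z(T)[S]<a$ for all $S\in\mathcal H$. For $\zeta<z$, all these sets are strong by (11). Lemma 12(a) and Proposition 11(b) give (b).

For the staircase, use the profile of Section B.3 with $z=0$ and $r=\ell$. Then $w(F)[S_i]=(i-F)_+$, so $\Psi_0(w(F))=w(F+a)$ for every $a$. The equation for $a_T$ is $(\ell-(T-1)a)_+=a$, whose solution is $\ell/T$.

For the parity, write $a=k-1+\delta$ with $\delta\in(0,1]$. On the support we have $u_j^0(t)=(1-\gamma_t)_+$, where
$$\gamma_1=0,\qquad\gamma_{t+1}=k\gamma_t+\delta.\tag{14}$$
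The equation $k(1-\gamma_T)_+=a$ is equivalent to $\gamma_{T+1}=1$. This gives $\delta=(k-1)/(k^T-1)$, as claimed. ∎

### B.5 Proof of Theorem 7

With a small safeguard, the denominators in (1) are set by the estimators themselves, so we need lower bounds on their noise.

In this section, $Y\lessapprox Y'$ means that $Y\le d^{o(1)}Y'$ with probability $1-o(1)$, simultaneously for all coordinates. The $o(1)$ terms are deterministic. In the next lemma they depend on $\pi$ only through the $o(1)$ in its hypothesis, so the lemma can be iterated a bounded number of times.

**Lemma 13.** *In the setting of Theorem 7, suppose $\min_j\pi_j\ge d^{-1-o(1)}$. Let $\pi'$ be the next weight vector, and write $I_j=I_j(\pi)$ and $\Gamma=\sum_jG_j$. Then*
$$\frac1d\lessapprox\pi_j'\lessapprox\pi_j+I_j+\frac{I_j^2}\Gamma+\min\Big\{d\pi_j^2,\frac{\pi_j}\Gamma\Big\}.\tag{15}$$
*Moreover, $\Gamma\gtrapprox1/d+\max_jI_j^2$, and $\Gamma\gtrapprox d^p/n$ for every integer $p\in[1,a]$.*

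*Proof. Step 1: the derivative norm estimator.* Since $\operatorname{tr}K=ng(1)$, at least $n/2$ eigenvalues of $K$ are at most $2g(1)$. Given $X$, the projection of $y$ onto their eigenspaces is a shifted Gaussian vector. Its squared norm is at least $\sigma^2n/4$ with probability $1-o(1)$. Together with $\|\beta\|_2\le\|y\|_2/\lambda$, this gives $\|\beta\|_2^2\asymp n$ with probability $1-o(1)$.

Fix an integer $m>2a$ and let $Q=XX^\top/d$. By Hoeffding's inequality, the off-diagonal entries of the entrywise power $Q^{\odot m}$ are $o(1/n)$ w.o.p. Hence $Q^{\odot m}\succeq I/2$. The Schur product theorem then gives, with $g'$ applied entrywise,
$$g'\big(X\operatorname{Diag}(\pi)X^\top\big)\succeq c_{m+1}(d\min_j\pi_j)^mQ^{\odot m}\succeq d^{-o(1)}I.$$
The matrix $L_j/\pi_j$ is this matrix conjugated by a diagonal matrix of signs. So $D_j\gtrapprox\pi_j$, and Proposition 9 gives $1\lessapprox\sum_jD_j\lessapprox1$.

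The second fraction in (1) lies between $1/d$ and $D_j/\sum_iD_i$. It is therefore $\gtrapprox1/d$ and $\lessapprox\pi_j+I_j$. Since $\alpha>0$, the lower bound in (15) follows. The first fraction is at most $\max\{1/d,G_j/\Gamma\}$, so it remains to bound $G_j/\Gamma$.

*Step 2: first lower bounds on $\Gamma$.* Cauchy–Schwarz in (3) gives $G_j\gtrsim D_j^2\gtrapprox\pi_jD_j\gtrapprox\pi_j^2$. Thus $\Gamma\gtrapprox1/d$, and (9) gives $H_j\lessapprox G_j$. Proposition 9 shows that $G_j\lessapprox1$ and $I_j\lessapprox G_j+D_j\lessapprox\sqrt{G_j}$. So $\Gamma\gtrapprox I_j^2$.

*Step 3: the noise floor.* Put $\phi(x)=x/(1+x)$ and
$$\Omega=\frac1n\sum_{|A|\le M}\phi(n\mu_A'/d)^2.$$
We have $\sum_iH_i=y^\top Wy$, where $W=\sum_{i,S}\nu_{i,S}^2R\Phi_S\Phi_S^\top R$. Given $X$, the Gaussian Laplace transform satisfies
$$\mathbb Ee^{-ty^\top Wy}\le(1+2t\sigma^2\operatorname{tr}W)^{-1/2}\qquad(t>0).$$
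Markov's inequality then gives $\mathbb P(y^\top Wy\le\eta\sigma^2\operatorname{tr}W)\le2\sqrt\eta$. Taking $\eta=1/\log d$, we find $\Gamma\gtrapprox\operatorname{tr}W$.

Lemma 10 with $q=\log^3d$, and a union bound over $(d+1)^{M+1}$ sets, show that $\tau_S\gtrapprox n$ for all $|S|\le M+1$ at once. Let $S=A\cup\{i\}$ with $i\notin A$ and $|A|\le M$. Then $\mu_S\le\nu_{i,S}=\pi_i\mu_A'$, so
$$\nu_{i,S}^2\|R\Phi_S\|_2^2\ge\frac1n\Big(\frac{\nu_{i,S}\tau_S}{1+\mu_S\tau_S}\Big)^2\ge\frac1n\phi(\nu_{i,S}\tau_S)^2\gtrapprox\frac1n\phi(n\mu_A'/d)^2.$$
Summing over $i$ and $A$ gives $\Gamma\gtrapprox d\Omega$.

For $|A|=p-1$, the bound (4) for $g'$ gives $n\mu_A'/d\gtrapprox nd^{-p}\ge1$. Hence $\Omega\gtrapprox d^{p-1}/n$ and $\Gamma\gtrapprox d^p/n$.

*Step 4: the upper bound on $G_j$.* By (5), $1+n\nu_{j,S}\le(M+1)(1+n\mu_S)$. So (6) and (8) give
$$H_j\lessapprox I_j^2+\pi_j^4+\frac1n\sum_A\phi(n\pi_j\mu_A')^2.$$
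The last term is $O(\pi_j)$, since $\phi(x)^2\le x$. It is also $\lessapprox(d\pi_j)^2\Omega+\pi_j^2$. For this, use $\phi(tx)\le\max\{1,t\}\phi(x)$ when $|A|\le M$, and the tail bound $\sum_{|A|>M}\mu_A'\le1/n$ otherwise.

Finally, $\pi_jD_j\lessapprox\pi_j^2+I_j^2$, so (9) yields
$$G_j\lessapprox I_j^2+\min\big\{\pi_j,\ (d\pi_j)^2(\Omega+d^{-2})\big\}.$$
Dividing by $\Gamma\gtrapprox d(\Omega+d^{-2})$ proves (15). ∎

By the lower bound in (15), the lemma applies in every round. By Proposition 11(a), it suffices in each case to find a set that is weak in round $T$.

(a) We claim that $\pi_j(t)\lessapprox1/d$ for $j\notin\mathcal R_{t-1}$. If this holds in round $t$, then $I_j\lessapprox1/d$ for $j\notin\mathcal R_t$, as in Section B.2. Since $\Gamma\gtrapprox1/d$, the bound (15) gives the claim in round $t+1$. Every monomial not contained in $\mathcal R_T$ is therefore weak.

(b) A nonconstant monomial of degree at most $a$ has $n\pi^S\gtrapprox1$. So $\Gamma\gtrapprox1$ in every round, and (15) reduces to $\pi_j'\lessapprox\pi_j+I_j$. Induction gives $\pi_j(t)\lessapprox d^{-u_j^0(t)}$. As $a<a_T(f)$, some monomial is weak.

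(c) For the staircase, use (a) with $k=1$ if $a\le1$, and (b) otherwise. For a parity of degree $k$, part (a) covers $a\le k-1$.

It remains to treat $a=k-1+\delta$ with $\delta>0$ and $\gamma_{T+1}<1$ in (14). We claim that $\pi_j(t)\lessapprox d^{\gamma_t-1}$ on the support for $t\le T$. Suppose this holds for some $t\le T-1$. Since $k\ge2$, each of $\pi_j$, $d\pi_j^2$ and $I_j$ is $\lessapprox d^{\gamma_{t+1}-1}$.

Lemma 13 with $p=k-1$ gives $\Gamma\gtrapprox d^{-\delta}$. Since $\gamma_{t+1}+\delta\le\gamma_{T+1}<1$, we get $I_j^2/\Gamma\lessapprox I_j$. Thus (15) completes the induction. In round $T$ we have $n\pi^S\lessapprox d^{\gamma_{T+1}-1}$, so the parity is weak. ∎

### B.6 Proof of Theorem 8

**The target.** Choose an integer $L$ with $s(L/2-\ell-3)>2C$. Set $N=4L$ and
$$P=\{0,1,N,\dots,N^{\ell-2}\},\qquad S_i=(i-P)\cap[r],\qquad f=\sum_{i=1}^rx^{S_i}.$$
Since $\max S_i=i$, the leap complexity is one. Let $D=\max P$ and $\Delta=LD$. We may assume $\Delta T\le r-\sqrt r$, since the claim is otherwise trivial.

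Fix $m\le r-\sqrt r$ and put $\bar r=r-m$. For $B\subseteq(m,r]$, let $U(B)$ be the set of $j>m$ that lie in an odd number of the sets $S_i$, $i\in B$. The map $B\mapsto U(B)$ is triangular over $\mathbb F_2$. It is therefore a bijection that preserves the largest element.

**Claim.** *For large $d$, if $|U(B)|<\ell$ and $\max B>m+\Delta$, then $L<|B|<\bar r-L$.*

Suppose first that $|B|\le L$. Two consecutive elements of $\{m\}\cup B$ then differ by more than $D$. Let $B'$ be the part of $B$ above this gap. The sets $i-P$ with $i\in B'$ avoid $[m]$ and all $S_i$ with $i\in B\setminus B'$. By Lemma 15, at least $\ell$ integers lie in exactly one of them, so $|U(B)|\ge\ell$.

Suppose next that $|B|\ge\bar r-L$. Each $j\in(m,r-D]$ lies in exactly $\ell$ sets $S_i$, all with $i>m$. For all but $\ell L$ values of $j$, all these $i$ belong to $B$. Since $\ell$ is odd, $|U(B)|\ge\bar r-D-\ell L\ge\ell$. This proves the claim.

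**An ideal run.** Fix the algorithm's randomness and draw $\iota$ uniformly. Let $\mathbb P_m$ be the sample law in which the label is computed from $x_{\iota(1)},\dots,x_{\iota(m)}$ and from fresh signs in place of the other $r-m$ variables. It depends only on $\iota|_{[m]}$.

In the ideal run, we answer the queries of round $t$ by their means under $\mathbb P_{\Delta t}$. These queries then depend only on $\iota|_{[m]}$, where $m=\Delta(t-1)$. Condition on this restriction and fix one such query $\psi$. We show that its answer is valid except with probability $o(d^{-C})$.

Let $Y=(x_{\iota([m])},y)$. For $U\subseteq(m,r]$, put $h_U(Y)=\mathbb E[x^{\iota(U)}\mid Y]$ under the true law. Neither $h_U$ nor the law of $Y$ depends on the rest of $\iota$.

Given $x_{\iota([m])}$, the monomials $\chi_i=x^{\iota(S_i)}$ with $i>m$ are independent uniform signs. The label depends on them only through their sum. So $\mathbb E[\prod_{i\in B}\chi_i\mid Y]$ depends on $B$ only through $|B|$. It is thus the conditional mean of an average of $\binom{\bar r}{|B|}$ orthonormal variables. It also equals $h_{U(B)}$ up to a sign determined by $Y$. Therefore
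$$\mathbb Eh_{U(B)}^2\le\binom{\bar r}{|B|}^{-1},\qquad\sum_U\mathbb Eh_U^2\le r+1.\tag{16}$$

Expand the query in the coordinates outside $\iota([m])$:
$$\psi=\sum_{W,W'}\psi_{W,W'}(Y,Y')\,x^Wx'^{W'}.$$
By Parseval, $\sum_{W,W'}\mathbb E\psi_{W,W'}^2\le\mathbb E(1+y^2+y'^2)^2\lesssim r^2$. The true mean of $\psi$ is
$$\sum_{U,U'\subseteq(m,r]}\mathbb E\big[\psi_{\iota(U),\iota(U')}(Y,Y')\,h_U(Y)h_{U'}(Y')\big].$$
The ideal answer is the same sum restricted to $U,U'\subseteq(m,m+\Delta]$. We split the omitted terms into two groups and apply Cauchy–Schwarz to each.

*Terms with $\max\{|U|,|U'|\}\ge\ell$.* A fixed set of at least $\ell$ unrevealed coordinates lies in $\iota((m,r])$ with probability at most $(r/d)^\ell$. By (16), the mean square of this group over $\iota$ is $O(r^4(r/d)^\ell)=O(d^{2-\ell/2})$. Its absolute value exceeds $d^{-C}/2$ with probability $O(d^{2C+2-\ell/2})=o(d^{-C})$.

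*Terms with $|U|,|U'|<\ell$.* One of the two sets has an element above $m+\Delta$, and there are at most $r^\ell$ such sets. By the claim and (16), the square of this group is
$$O\Big(r^{\ell+3}\Big/\binom{\bar r}L\Big)=O(r^{\ell+3-L/2})=o(d^{-2C}).$$

By a union bound, all ideal answers are valid with probability $1-o(1)$. Let the oracle return the ideal answer when it is valid, and the true mean otherwise.

**The output.** In the ideal run, $\hat f$ depends only on $\iota|_{[\Delta T]}$. If $\|\hat f\|^2>4r$, its squared error exceeds $r$. Otherwise, consider $i>\Delta T$. Given the other values of $\iota$, the value $\iota(i)$ is uniform on more than $d-r$ coordinates. So the coefficient of $x^{\iota(S_i)}$ in $\hat f$ has mean square at most $4r/(d-r)$.

The sum of these squares over $i>\Delta T$ has mean $O(1)$, and is at most $\sqrt r$ with probability $1-o(1)$. In that case
$$\|\hat f-f_\iota\|^2\ge\big(\sqrt{r-\Delta T}-r^{1/4}\big)^2\ge r-\Delta T-o(r).$$
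Averaging over $\iota$ and the algorithm's randomness yields a fixed $\iota$ with the stated property. ∎

## C Technical lemmas

**Lemma 14 (Comparison of norms).** *Let $\kappa_S\ge0$ satisfy $\sum_S\kappa_S\le A$ and $\sum_{|S|>M}\kappa_S\le A/n$. Put $\rho=A\log^3d/n$. Then w.o.p., every function $h=\sum_S\sqrt{\kappa_S}\,\omega_Sx^S$ satisfies*
$$\mathbb E_nh^2\lesssim\|h\|^2+\rho\|\omega\|_2^2,\qquad\|h\|^2\lesssim\mathbb E_nh^2+\rho\|\omega\|_2^2.$$
*The same holds with one sample removed. For fixed $q$, we also have $\|h\|_{L_q}\le d^{o(1)}\|h\|+\sqrt{A/n}\,\|\omega\|_2$.*

*Proof.* Let $h_0$ be the part of $h$ of degree at most $M$. By Cauchy–Schwarz, $\|h-h_0\|_\infty\le\sqrt{A/n}\,\|\omega\|_2$. The last claim follows from hypercontractivity, since $(q-1)^{M/2}=d^{o(1)}$.

The vector $\varphi(x)=\big(\sqrt{\kappa_S/(\kappa_S+\rho)}\,x^S\big)_{|S|\le M}$ has squared norm at most $n/\log^3d$, and its second moment matrix is at most $I$. Its dimension is $e^{o(\log^2d)}$. By matrix Bernstein, its empirical and true second moment matrices differ by at most $1/2$ in operator norm w.o.p.

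Testing this bound on the vector $(\sqrt{\kappa_S+\rho}\,\omega_S)_{|S|\le M}$ gives
$$\big|\mathbb E_nh_0^2-\|h_0\|^2\big|\le\tfrac12\big(\|h_0\|^2+\rho\|\omega\|_2^2\big).$$
Adding back $h-h_0$ proves both comparisons. The argument is unchanged for $n-1$ samples. ∎

**Lemma 15 (Unique differences).** *Let $N=4L$ and $P=\{0,1,N,\dots,N^{\ell-2}\}$. If $B\subset\mathbb Z$ and $1\le|B|\le L$, then at least $\ell$ integers have exactly one representation $b-p$ with $b\in B$ and $p\in P$.*

*Proof.* It suffices to find, for each $p\in P$, an integer whose only representation uses $p$.

Take $\theta=N^{-i-1}$ if $p=N^i$, and $\theta=-N^{1-\ell}$ if $p=0$. The numbers $\theta p'$, $p'\in P$, have representatives $t_{p'}$ modulo one such that
$$0<t_p-t_{p'}<2/N\qquad\text{for all }p'\ne p.$$
Perturb $\theta$ to an irrational number while keeping these inequalities.

The points $\theta b$, $b\in B$, are now distinct modulo one. Cutting the circle at their largest gap gives representatives $s_b$ in an interval of length at most $1-1/L$. Let $b$ have the smallest representative.

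If $b-p=b'-p'$, then $(s_{b'}-s_b)+(t_p-t_{p'})$ is an integer. Both differences are nonnegative, and their sum is less than $1-1/L+2/N<1$. So both vanish, and $(b',p')=(b,p)$. ∎
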